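# An Exact Critic at One Random Policy Suffices for Global Constrained Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods, including Constrained Policy Optimization (CPO), implicitly fit each advantage function by a linear combination of the policy's score features. Their guarantees are local. Global guarantees have required further assumptions, such as a policy that already explores well, access to a simulator, or linear structure for all policies at once.

We show that no such assumption is needed when the fit is exact. Take a softmax policy network of any depth and initialize it at random. With probability one, if the fit has zero error for this one policy, then the same features represent the advantage function of every policy that observes the state through them. This rigidity theorem also characterizes the environments in which an exact fit is possible. We use it to give a polynomial-time online algorithm for constrained MDPs that finds a globally near-optimal policy and satisfies the constraints in every training episode. Our bounds have no explicit dependence on the number of states, and depend logarithmically on the conditioning of the features.

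## 1. Introduction

Policy search is a standard way to train neural network controllers. When the controller must also respect safety constraints, we would like an algorithm with three properties: it handles general policy classes, it stays feasible throughout training, and it reaches the best feasible policy. CPO (Achiam et al., 2017) addresses the first two by bounding how much one trust region step can lower the return or violate a constraint. Those bounds do not say where the steps lead.

The quality of a step is governed by a regression. The natural gradients that CPO computes are the coefficients of a least-squares fit of the advantage function to the score $\nabla_\theta\log\pi_\theta$ (Sutton et al., 2000; Kakade, 2001). This fit is called the *compatible critic*, and much of the theory of policy search bounds suboptimality in terms of its error. However, even zero error does not make local search efficient. In a combination lock with one-hot features the critic is exact, yet a randomly initialized policy needs exponentially many episodes to see a reward. Existing analyses exclude such cases by assuming that the data already cover the important states.

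This leaves a basic question. If the compatible critic is exact, can *some* algorithm find the global optimum efficiently? There are reasons for doubt. The score features of a network move with its parameters. The hypothesis says nothing about state values, or about the policies and bonus rewards that exploration requires. Moreover, linearity of the action values of one policy, even the optimal one, does not suffice in general (Weisz et al., 2021).

We answer the question affirmatively for softmax networks. The main step is a rigidity theorem: apart from a null set of parameters, exactness at one policy forces the same features to work for all policies that observe the state through them, and for a large family of auxiliary rewards. The learner does not know this family. We show how to explore anyway, by computing a short list of rewards that contains enough near-members of it.

## 2. Related Work

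Kakade and Langford (2002) obtain global guarantees from an exploratory restart distribution. Agarwal et al. (2021) bound the suboptimality of natural policy gradient by a critic error, measured under the optimal policy's state distribution at every iterate, and by a relative condition number. Liu et al. (2020) assume a uniformly nondegenerate Fisher matrix. Wang et al. (2020) treat very wide networks under concentrability conditions. Constrained versions of these analyses include Ding et al. (2020) and Ni and Kamgarpour (2023).

Other work explores deliberately, using fixed features. Efficient algorithms are known for linear MDPs (Jin et al., 2020; Agarwal et al., 2020), including with constraints in every episode (Kitamura et al., 2025), and under linear Bellman completeness (Fan, 2026). When every policy has linear action values, Yin et al. (2022) are efficient given resets to visited states. Without resets, Weisz et al. (2023) are sample-efficient, Mhammedi (2024) is efficient given a classification oracle, and Ke et al. (2026) are efficient for deterministic transitions.

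To the best of our knowledge, ours is the first polynomial-time global guarantee for general policy networks whose only structural hypothesis is an exact on-policy critic.

## 3. Preliminaries

We consider an MDP with finite state set $S$, finite action set $A$ with $|A|\ge2$, transition kernel $P$, starting distribution $\mu$, and discount $\gamma\in(0,1)$. We discard unreachable states and write $H=1/(1-\gamma)$. Policies are stationary unless stated otherwise, and $\bar\pi$ is the uniform policy.

For a reward function $g$ on $S\times A$, let $J_g(\pi)$, $V_g^\pi$, $Q_g^\pi$ and $A_g^\pi$ be the discounted return, value, action value and advantage. Let $d^\pi$ be the normalized discounted state distribution. We use the identity of Kakade and Langford (2002):

$$J_g(\pi')-J_g(\pi)=H\,\mathbb E_{s\sim d^{\pi'},\,a\sim\pi'}[A_g^\pi(s,a)].\tag{1}$$

It is convenient to center action values uniformly:

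$$D^\pi g(s,a)=Q_g^\pi(s,a)-\frac1{|A|}\sum_bQ_g^\pi(s,b).$$

Then $D^\pi g$ and $A^\pi_g$ differ by a function of the state, and $D^{\bar\pi}g=A_g^{\bar\pi}$.

A constrained MDP (Altman, 1999) has a reward $R$, costs $C_1,\dots,C_m$, and limits $d_i\in[0,H]$. We call $R,C_1,\dots,C_m$ the *signals*. Their observed values may be random and lie in $[0,1]$. A policy is feasible if $J_{C_i}\le d_i$ for all $i$, and $J^*$ is the best return of any feasible policy, stationary or not.

The learner can start an episode from $\mu$, act, and end the episode. It has no other access to the MDP. We measure computation in network evaluations and real arithmetic operations, including square roots.

## 4. Compatible Function Approximation

A *softmax network* has parameters $\theta=(\omega,W,\beta)\in\mathbb R^p$ and policy

$$\pi_\theta(a|s)\propto\exp f_\theta(s,a),\qquad f_\theta(s,a)=W_a^\top h_\omega(s)+\beta_a .$$

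We require only that the last hidden layer $h_\omega(s)$ be locally Lipschitz in $\omega$. This includes ReLU, tanh, convolutional and attention networks of any size, as well as fixed features. By Rademacher's theorem, $f_\theta$ is differentiable at almost every $\theta$.

The critic is **exact at $\theta$** if, for each signal $g$,

$$\min_w\ \mathbb E_{s\sim d^{\pi_\theta},\,a\sim\pi_\theta}\Big[\big(A_g^{\pi_\theta}(s,a)-w^\top\nabla_\theta\log\pi_\theta(a|s)\big)^2\Big]=0.\tag{2}$$

This is a condition on one policy, under its own distribution. Define the centered score features and their span:

$$\psi_\theta(s,a)=\nabla_\theta f_\theta(s,a)-\frac1{|A|}\sum_b\nabla_\theta f_\theta(s,b),\qquad \mathcal V_\theta=\{w^\top\psi_\theta:w\in\mathbb R^p\}.$$

A softmax policy reaches every state-action pair with positive probability, however small. So (2) is equivalent to $D^{\pi_\theta}g\in\mathcal V_\theta$.

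Two states have the same *type* if their tables $\psi_\theta(s,\cdot)$ agree. A policy or function is *visible* if it depends on the state only through its type. If $h_\omega$ is injective, everything is visible.

## 5. Global Policy Optimization

### 5.1. Rigidity of Compatible Critics

The following theorem passes from one policy to all visible policies, and from the signals to a much larger family of rewards.

**Theorem 1.** *Fix a constrained MDP and a softmax network. For Lebesgue-almost every $\theta$, the following holds. If the critic is exact at $\theta$, there are a union of types $Y\subseteq S$ and a subspace $\mathcal V_0\subseteq\mathcal V_\theta$, whose members vanish outside $Y$, such that*

$$D^\pi g\in\mathcal V_0\quad\text{for every visible policy }\pi\text{ and every admissible }g.\tag{3}$$

*Here $g$ is called* admissible *if it is a linear combination of constants, signals, and visible functions of the state that vanish outside $Y$.*

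The proof, in Section 9.1, has two parts. A transcendence argument moves exactness from $\pi_\theta$ to the greedy policies of the linearized network. A geometric argument then moves it from those policies to all the others.

**Corollary 1.** *For almost every $\theta$ at which the critic is exact, each admissible reward has an optimal policy that is visible and greedy with respect to a member of $\mathcal V_0$.*

*Proof.* Run policy iteration from $\bar\pi$, breaking ties by action index. By (3), every iterate is visible and greedy for a member of $\mathcal V_0$. The iteration reaches an optimal policy. ∎

Linear MDPs are the standard example of zero critic error. Theorem 1 gives a converse.

**Corollary 2.** *For almost every $\theta$, the following holds. Suppose $h_\omega$ is injective and $Q_R^{\pi_\theta}(s,\cdot)$ is nonconstant at every state. Then the critic is exact at $\theta$ if and only if*

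$$P(s'|s,a)=\bar P(s'|s)+\psi_\theta(s,a)^\top\nu(s'),\qquad g(s,a)=\bar g(s)+\psi_\theta(s,a)^\top\nu_g$$

*for all signals $g$ and some vectors $\nu(s'),\nu_g$. Bars denote averages over actions.*

*Proof.* Sufficiency follows from $Q_g^\pi=g+\gamma PV_g^\pi$. For necessity, (3) forces $Y=S$, so every function of the state is admissible. The state reward $(I-\gamma\bar P)\mathbf 1_{s'}$ has value function $\mathbf 1_{s'}$ under $\bar\pi$. By (3), the centered version of $P(s'|\cdot,\cdot)$ therefore lies in $\mathcal V_\theta$. The claim for signals follows from $g=Q_g^{\bar\pi}-\gamma PV_g^{\bar\pi}$. ∎

Thus a network whose critic is exact at initialization has no need to learn new features.

### 5.2. Global Optimization for MDPs

From now on we fix $\theta$ and drop it from $\psi$ and $\mathcal V$. Let $B\ge1$ be a known number such that $\|\psi(s,a)\|\le B$, and every $v\in\mathcal V$ equals $w^\top\psi$ for some $\|w\|\le B\|v\|_\infty$. This number depends on the features alone, and not on how often any state is visited.

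**Theorem 2.** *Suppose (3) holds, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 answers $K$ adaptively chosen queries as follows. Given a convex combination $g$ of $R,1-C_1,\dots,1-C_m$, it returns a policy $\hat\pi$ with*

$$J_g(\hat\pi)\ge\max_\pi J_g(\pi)-\epsilon .$$

*Its expected number of transitions and expected running time are polynomial in $p,|A|,H,m,K,1/\epsilon,\log B$ and $\log(1/\delta)$.*

We describe the algorithm in Section 6 and prove the theorem in Section 9.2.

### 5.3. Global Optimization for Constrained MDPs

As is usual in safe exploration, we assume a known baseline $\pi_b$ with $J_{C_i}(\pi_b)\le d_i-\zeta$ for a known $\zeta\in(0,H]$. The policy of an episode may be nonstationary and may toss coins at the start. Its costs are expectations over those coins as well.

**Theorem 3.** *Draw the parameters $\theta$ of a softmax network from any density. Almost surely, if the critic is exact at $\theta$, the algorithm in the proof below has these properties.*

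1. *The policy of every training episode is feasible.*
2. *With probability at least $1-\delta$, the output is a feasible mixture of policies with return at least $J^*-\epsilon$.*
3. *The expected number of transitions and expected running time are polynomial in $p,|A|,H,m,1/\epsilon,1/\zeta,\log B$ and $\log(1/\delta)$.*

*Proof.* Theorem 1 gives (3). Apply Theorem 2 with accuracy $\epsilon'=\epsilon\zeta/(9H)$ and confidence parameter $\delta/2$.

For a target return $c$, define the slacks of $\pi$ to be $J_R(\pi)-c$ and $d_i-J_{C_i}(\pi)$. Run Hedge (Freund and Schapire, 1997) with these $m+1$ slacks as losses. In each round, query the corresponding combination of $R$ and the $1-C_i$. Estimate the slacks of the answer by rollouts, using enough that all estimates are within $\epsilon'$ with probability $1-\delta/2$.

If $c\le J^*$, the weighted estimated slack in each round is at least $-2\epsilon'$. After $O(H^2\log(m+2)/\epsilon'^2)$ rounds, Hedge has average regret at most $\epsilon'$. The uniform mixture of the answers then has all estimated slacks at least $-3\epsilon'$.

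Try every $c\in\epsilon'\mathbb Z\cap[0,H]$ and keep the largest that passes this test. Its mixture has return at least $J^*-5\epsilon'$ and costs at most $d_i+4\epsilon'$. Giving weight $4\epsilon'/\zeta$ to $\pi_b$ makes it feasible. The total loss is at most $5\epsilon'+4H\epsilon'/\zeta\le\epsilon$.

Finally, whenever an episode is requested, execute the request with probability $\zeta/H$. Otherwise execute $\pi_b$ for $\lceil H\rceil$ steps and try again. Each episode's policy has costs at most $d_i-\zeta+(\zeta/H)H=d_i$, and the expected number of episodes grows by the factor $H/\zeta$. ∎

## 6. Implementation

Policy iteration can optimize admissible rewards, but an ordinary exploration bonus need not be admissible, and $Y$ is unknown. We therefore construct exploration rewards from data.

Let $N$ be the least positive integer with

$$N\ge1600H^{10}p^4|A|^2L^3/\epsilon^4,\qquad\text{where } L=3p|A|\log(1+N^{25}B^4).$$

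Set $\Delta=L/N$, $\xi=N^{-12}$, $\lambda=\xi^2/B^2$ and $n=\lceil c_0p^3\xi^{-2}\log(NK/\delta)\rceil$, for a large absolute constant $c_0$. We have not optimized these exponents.

### 6.1. Covers and Probes

A *geometric time* equals $t\ge0$ with probability $(1-\gamma)\gamma^t$. Running $\pi$ for a geometric time samples $d^\pi$. If we can sample a state distribution $\rho$, we can also sample the distribution $\rho^+$ obtained by continuing with $\bar\pi$ for another geometric time.

The algorithm keeps a *cover*, consisting of distributions $\rho_1,\dots,\rho_k$, weight functions $\kappa_1,\dots,\kappa_k$, and a matrix $\Sigma\succ0$. Write

$$\tilde\psi=\Sigma^{-1/2}\psi,\qquad\ell(s)=\max_a\|\tilde\psi(s,a)\|.$$

(A Cholesky factor can replace the square root.) A state is *known* if $\ell(s)\le1$, and $U$ is the set of unknown states. A policy is *gated* if it is uniform on $U$. The *novelty* of $\rho$ is $\mathbb E_\rho\min(1,\ell^2)$, which is at least $\rho(U)$.

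A *probe* with continuation $\pi$ draws $j$ uniformly from $\{1,\dots,N\}$. If $j\le k$, it samples $s\sim\rho_j$, takes a uniform action $a$, and follows $\pi$ afterwards. It records

$$y=\kappa_j(s)\tilde\psi(s,a)$$

and the pair $(s',a')$ occurring a geometric time after $(s,a)$, along with its signals. If $j>k$, the probe is void: $y=0$, and all functions of its endpoint are read as zero. The weights below ensure that $\|y\|\le1$.

### 6.2. Planning

The routine $\mathrm{Plan}(g)$ starts from $\pi=\bar\pi$ and repeats the following $\lceil H\log(1/\xi)\rceil$ times. Draw $n$ probes with continuation $\pi$ and form

$$\hat w=\frac{HN}n\sum_iy_i\,g(s_i',a_i'),$$

using observed values for the signals. Replace $\pi$ by the gated policy that maximizes $\hat w^\top\tilde\psi(s,\cdot)$ at known states, breaking ties by action index.

### 6.3. Proposing Rewards

Draw $n$ probes with continuation $\bar\pi$, and let $\mathcal I$ index those that end in $U$. We predict each $y_i$ from its endpoint, in a way that is calibrated against all quadratic functions of the endpoint's features.

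The vectors $\big(\sum_a\psi(s_i',a)^\top M\psi(s_i',a)\big)_{i\in\mathcal I}$, for $M\in\mathbb R^{p\times p}$, form a subspace of dimension at most $p^2$. Let $z_i$ be the rows of a matrix whose columns are an orthonormal basis of this subspace. For $i\in\mathcal I$ in order, put

$$c_i=\sum_{l<i}\langle z_l,z_i\rangle(y_l-u_l),\qquad M_i=\sum_{l<i}\langle z_l,z_i\rangle\,\mathrm{sym}\big((y_l-u_l)u_l^\top\big),$$

where sums run over $\mathcal I$ and $\mathrm{sym}$ is the symmetric part. Choose a forecast $u_i$ in the unit ball with

$$\max_{\|y\|\le1}\langle c_i+M_iu_i,\ y-u_i\rangle\le1/n.\tag{4}$$

Each forecast defines a reward

$$g_u(s)=\mathbf 1\{s\notin U\}\max_a|u^\top\tilde\psi(s,a)|.$$

**Algorithm 1.** Start with $k=0$ and $\Sigma=\lambda I$.

1. Compute the forecasts $u_i$ and the policies $\pi_i=\mathrm{Plan}(g_{u_i})$, for $i\in\mathcal I$.
2. Take as candidates $d^{\bar\pi}$, all $\rho_j^+$, and all $d^{\pi_i}$. Draw $n$ states from each.
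3. If some candidate has empirical novelty at least $\Delta$, append it to the cover with weight $\kappa=1/\max(1,\ell^2)$, using the current $\ell$. Add to $\Sigma$ the empirical mean of $\kappa(s)|A|^{-1}\sum_a\psi(s,a)\psi(s,a)^\top$ over its states. Return to step 1.
4. Otherwise freeze the cover, and answer each query $g$ with $\mathrm{Plan}(g)$.

## 7. Connections to Prior Work

Weisz et al. (2023) discovered that, when all policies have linear action values, functions supported on states where actions matter have linear backups. Our notion of admissibility and our use of gated policies follow theirs. Theorem 1 derives this structure from a single policy.

Linear independence of exponential-type functions is a classical tool for identifying networks (Sussmann, 1992). The correspondence between rewards and action values in Lemma 1 is familiar from inverse reinforcement learning (Garg et al., 2021).

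The cover follows Agarwal et al. (2020), and Plan is approximate policy iteration (Bertsekas and Tsitsiklis, 1996). Rule (4) is defensive forecasting (Vovk et al., 2005), with tests in the spirit of multicalibration (Hébert-Johnson et al., 2018). We apply it backward in time to produce nearly admissible rewards.

Both steps from Theorem 2 to Theorem 3 are standard. See Miryoosefi et al. (2019) for no-regret reductions, and Liu et al. (2021) for mixing with a safe baseline.

## 8. Discussion

We showed that an exact compatible critic at a random initialization makes constrained policy search globally tractable. The same argument shows how strong that hypothesis is: under the conditions of Corollary 2, it holds only if the effect of actions on the dynamics is linear in the initial score features.

Exactness at the initial policy cannot be relaxed even to exponentially small error. Take a binary tree of depth $q$ in which one secret leaf leads to a chain of $q$ states and the other leaves lead to a sink. In the chain, action 1 advances and action 2 leads to the sink. Completing the chain pays $1$. Let $\gamma=1-1/(2q)$, and let $h$ be one-hot on the chain and zero elsewhere. For $\theta\in[-1,1]^p$, every action has probability below $0.99$. The critic can fit the chain exactly, and all values in the tree are below $0.99^q$. Yet the optimal return is at least $1/4$, and finding the secret leaf takes $\Omega(2^q)$ episodes.

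Our results require finite state and action sets, the polynomials are large, and the final policies use the linearized network. We do not resolve the case of Gaussian policies, or that of small critic error at *every* parameter.

## 9. Appendix

### 9.1. Proof of the Rigidity Theorem

#### 9.1.1. Preliminaries

We use four classical facts.

- A locally Lipschitz map has zero derivative at almost every point of its zero set (Evans and Gariepy, 1992, §3.1.2).
- A nonzero real-analytic function on Euclidean space has a null zero set.
- Exponentials of distinct linear forms are linearly independent over the polynomials.
- A continuous injection from an open subset of a Euclidean space into a space of the same dimension has open image (invariance of domain).

Let $\mathcal Z$ be the space of functions on $S\times A$ that sum to zero over actions. Write $\bar D=D^{\bar\pi}$ and $(\pi v)(s)=\sum_a\pi(a|s)v(s,a)$. Note that $\bar Dr=r$ for $r\in\mathcal Z$. On $\mathcal Z$, define

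$$\Gamma_\pi v=v-\bar D(\pi v),\qquad\Gamma(v)=v-\bar D\big(\max_av(\cdot,a)\big).$$

Let $D^*r$ denote the centered optimal action value for the reward $r$.

**Lemma 1.** *The linear map $\Gamma_\pi$ is invertible, and $D^\pi g=\Gamma_\pi^{-1}\bar Dg$. If $\Gamma(v)=r$, then $v=D^*r$. In particular, $\Gamma$ is injective.*

*Proof.* Let $v=D^\pi g$ and $Q'=Q_g^\pi+\pi v$. Then $\bar\pi Q'=V_g^\pi$, so $Q'=g+\pi v+\gamma P\bar\pi Q'$. Hence $Q'$ is the action value of $\bar\pi$ for the reward $g+\pi v$. Centering gives $\Gamma_\pi v=\bar Dg$. Since $\bar D$ maps onto $\mathcal Z$, the map $\Gamma_\pi$ is onto, and so invertible.

If $\Gamma(v)=r$ and $\sigma$ is greedy for $v$, then $\Gamma_\sigma v=r$, so $v=D^\sigma r$. Thus $\sigma$ is greedy for its own action values, and is optimal. ∎

For a type $x$, put $b_x=\bar D\mathbf 1_x$. For visible $\pi,\pi'$ and $v\in\mathcal V$,

$$\Gamma_\pi v-\Gamma_{\pi'}v=\sum_x(\pi'v-\pi v)(x)\,b_x.\tag{5}$$

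**Lemma 2.** *Let $\mathcal U\subseteq\mathcal V$ be a subspace and let $\pi,\pi'$ be visible. Suppose that at each type $x$, either $b_x\in\Gamma_\pi\mathcal U$, or $(\pi v)(x)=(\pi'v)(x)$ for all $v\in\mathcal U$. Then $\Gamma_{\pi'}\mathcal U=\Gamma_\pi\mathcal U$.*

*Proof.* Equation (5) gives $\Gamma_{\pi'}\mathcal U\subseteq\Gamma_\pi\mathcal U$. The dimensions agree by Lemma 1. ∎

#### 9.1.2. Main Results

We first pass from the network to its linearization. Write $\pi[f]$ for the softmax policy with logit table $f$.

**Lemma 3.** *Fix $g$. For almost every $\theta$, if $D^{\pi_\theta}g\in\mathcal V_\theta$, then $D^{\pi[v]}g\in\mathcal V_\theta$ for all $v\in\mathcal V_\theta$.*

*Proof.* Apply the first classical fact to the countably many maps $\omega\mapsto\sum_se_sh_\omega(s)$, with $e\in\mathbb Z^S$. For almost every $\omega$, the map $h$ is differentiable and

$$\sum_se_sh_\omega(s)=0\ \Longrightarrow\ \sum_se_s\nabla_\omega h_\omega(s)=0\qquad\text{for all }e\in\mathbb Z^S.\tag{6}$$

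Fix such an $\omega$, and write $\eta=(W,\beta)$. The matrix $\Psi(\eta)$ with rows $\psi_\theta(s,a)^\top$ is affine in $\eta$. It attains its maximal rank $k$ for almost every $\eta$.

By Cramer's rule, there is a polynomial $q$ in the variables $e^{f(s,a)}$, nonzero for all real $f$, such that $q\,D^{\pi[f]}g$ has polynomial entries in those variables. Append this vector to $\Psi(\eta)$ as a column. Each minor of order $k+1$ of the resulting matrix is a finite sum

$$F(\eta,f)=\sum_{\alpha\in\mathbb Z^{S\times A}}c_\alpha(\eta)\,e^{\langle\alpha,f\rangle},$$

where the $c_\alpha$ are polynomials. When $\Psi(\eta)$ has rank $k$, all these minors vanish exactly when $D^{\pi[f]}g\in\mathcal V_\theta$.

Each function $\eta\mapsto F(\eta,f_{(\omega,\eta)})$ is analytic. Discard the zero sets of those that are not identically zero. If $D^{\pi_\theta}g\in\mathcal V_\theta$ at some remaining $\eta$, then all of these functions vanish identically.

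Call $\alpha,\alpha'$ equivalent if $\langle\alpha,f_{(\omega,\eta)}\rangle$ and $\langle\alpha',f_{(\omega,\eta)}\rangle$ are the same linear form in $\eta$. By independence of exponentials, the polynomials $c_\alpha$ sum to zero over each equivalence class.

For equivalent $\alpha,\alpha'$ and any action $a$, the integer vector $(\alpha-\alpha')(\cdot,a)$ is orthogonal to the constant function and to each entry of $h_\omega$. By (6), it is also orthogonal to each entry of $\nabla_\omega h_\omega$. For $v\in\mathcal V_\theta$, the function $v(\cdot,a)$ is a linear combination of these functions. Hence $\langle\alpha,v\rangle$ is constant on each class, and $F(\eta,v)=0$.

This proves the claim for almost every $\eta$. By continuity it suffices to test $v=w^\top\psi_\theta$ for rational $w$, so the exceptional set of $\theta$ is measurable. Fubini's theorem completes the proof. ∎

**Lemma 4.** *For almost every $\theta$, the sets $\{v\in\mathcal V_\theta:v(x,a)=v(x,b)\}$ are distinct hyperplanes of $\mathcal V_\theta$, as $x$ ranges over types and $\{a,b\}$ over pairs of distinct actions.*

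*Proof.* The $\beta$-coordinates of $\psi(s,a)-\psi(s,b)$ are $e_a-e_b\ne0$. If two such vectors, at $s$ and $s'$, are parallel, they must therefore involve the same pair of actions, and they are equal once that pair is ordered. Their $W$-coordinates give $h_\omega(s)=h_\omega(s')$. Their $\omega$-coordinates give

$$(W_a-W_b)^\top\big(\nabla_\omega h_\omega(s)-\nabla_\omega h_\omega(s')\big)=0.$$

For almost every $W$, this forces the two Jacobians to agree. Then $s$ and $s'$ have the same type. ∎

Fix $\theta$ as in Lemma 4. The hyperplanes cut $\mathcal V$ into open *chambers*. All members of a chamber share a unique greedy policy $\sigma$, which we call a chamber policy. Define

$$E_\sigma=\Gamma_\sigma\mathcal V,\qquad\mathcal L=\bigcap_{\text{chamber policies }\sigma}E_\sigma,$$

and let $Y$ be the union of the types $x$ with $b_x\in\mathcal L$. The next lemma is the geometric core of the proof.

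**Lemma 5.** *If $r\in\mathcal L$, then $v^*=D^*r$ belongs to $\mathcal V$ and vanishes outside $Y$.*

*Proof.* For a chamber policy $\sigma$, let $X_\sigma=\{x:b_x\notin E_\sigma\}$. Define its *cell*

$$\mathcal K_\sigma=\{v\in\mathcal V:\ \sigma(x)\text{ is the unique maximizer of }v(x,\cdot)\text{ for every }x\in X_\sigma\}.$$

This is a nonempty open convex cone.

*Step 1: the cells tile $\mathcal V$.* If a chamber with policy $\tau$ meets $\mathcal K_\sigma$, then $\tau=\sigma$ on $X_\sigma$. Lemma 2 gives $E_\tau=E_\sigma$, and hence $\mathcal K_\tau=\mathcal K_\sigma$. So two cells are equal or disjoint, and their union is dense. Since $\Gamma=\Gamma_\tau$ on the closure of a chamber with policy $\tau$, the set $\Gamma(\overline{\mathcal K_\sigma})$ is a finite union of closed polyhedral cones in $E_\sigma$.

*Step 2: the image of a cell's boundary is parallel to $r$.* Points lying on exactly one hyperplane are dense in $\partial\mathcal K_\sigma$. Let $v_0$ be such a point. Its hyperplane is $\mathcal H=\{v:v(x,a)=v(x,b)\}$, with $x\in X_\sigma$ and $a=\sigma(x)$. By Lemma 4, the adjacent chamber policies $\tau$ (inside the cell) and $\tau'$ (outside) differ only at $x$, where they play $a$ and $b$.

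Since $r\in\mathcal L$, we can write $r=\Gamma_{\tau'}v$ with $v\in\mathcal V$. By (5),

$$\Gamma_\tau v-r=\big(v(x,b)-v(x,a)\big)\,b_x.$$

The left side lies in $E_\sigma$, and $b_x$ does not. So $v\in\mathcal H$, and $r=\Gamma_\tau v\in\Gamma_\tau\mathcal H$. Also $\Gamma(v_0)\in\Gamma_\tau\mathcal H$. By continuity, $\Gamma(\partial\mathcal K_\sigma)$ lies in a finite union $\mathcal N$ of hyperplanes of $E_\sigma$, each containing $r$.

*Step 3: $v^*$ lies in the closure of every cell.* By invariance of domain, $\Gamma(\mathcal K_\sigma)$ is open in $E_\sigma$. Choose $r_0\in\Gamma(\mathcal K_\sigma)\setminus\mathcal N$. The line $r_0+tr$ misses $\mathcal N$. The set of $t$ for which it lies in $\Gamma(\mathcal K_\sigma)$ is therefore both open and closed, and so is all of $\mathbb R$. Dividing by $t$ and letting $t\to\infty$ gives $r\in\Gamma(\overline{\mathcal K_\sigma})$. By Lemma 1, $v^*\in\overline{\mathcal K_\sigma}\subseteq\mathcal V$. Convexity now gives

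$$\mathcal K+tv^*\subseteq\mathcal K\qquad\text{for every cell }\mathcal K\text{ and every }t\ge0.\tag{7}$$

*Step 4: $v^*$ vanishes on each $X_\sigma$.* Suppose $v^*(x,\cdot)\ne0$ for some $x\in X_\sigma$. The action $\sigma(x)$ maximizes this centered function, so it strictly beats some other action. For $u\in\mathcal K_\sigma$ and large $t$, it follows that $u-tv^*\notin\overline{\mathcal K_\sigma}$. After a small perturbation of $u$, the point $u-tv^*$ lies in another cell $\mathcal K'$. By (7), $u\in\mathcal K'$, which contradicts Step 1.

Every type outside $Y$ belongs to some $X_\sigma$, so the lemma follows. ∎

**Proof of Theorem 1.** Take $\theta$ satisfying Lemma 4, and Lemma 3 for each signal, and suppose the critic is exact. If $v$ lies in a chamber with policy $\sigma$, then $\pi[tv]\to\sigma$ as $t\to\infty$. So Lemma 3 gives $D^\sigma g\in\mathcal V$ for each signal $g$. By Lemma 1, $\bar Dg\in\mathcal L$. By the definition of $Y$, the same holds for every admissible $g$.

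By Lemma 5, every $r\in\mathcal L$ has a deterministic visible optimal policy. A real vector space is not a finite union of proper subspaces, so one such policy $\sigma$ is optimal for a spanning subset of $\mathcal L$. Put $\mathcal V_0=\Gamma_\sigma^{-1}\mathcal L$. On that subset, $\Gamma_\sigma^{-1}r=D^*r$. Lemma 5 therefore shows that $\mathcal V_0\subseteq\mathcal V$, and that its members vanish outside $Y$.

Now Lemma 2 applies to $\mathcal V_0$. On $Y$ we have $b_x\in\mathcal L=\Gamma_\sigma\mathcal V_0$, and outside $Y$ all members of $\mathcal V_0$ vanish. Hence $\Gamma_\pi\mathcal V_0=\mathcal L$ for every visible $\pi$, and $D^\pi g=\Gamma_\pi^{-1}\bar Dg\in\mathcal V_0$. ∎

### 9.2. Proof of the Optimization Guarantee

#### 9.2.1. Preliminaries

Let $\Theta$ be the subspace of minimum-norm coefficient vectors of members of $\mathcal V_0$. For the current cover, let $\Pi$ be the orthogonal projection onto $(\Sigma^{1/2}\Theta)^\perp$.

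Choose an Auerbach basis $(v_l)$ of $\mathcal V_0$ in the sup norm. That is, $\|v_l\|_\infty=1$, and each $v\in\mathcal V_0$ has coefficients of size at most $\|v\|_\infty$. Define

$$\varphi(s)=\frac{\mathbf 1\{s\in U\}}{p|A|}\sum_{l,a}v_l(s,a)^2 .$$

This function is admissible, and $0\le\varphi\le\mathbf 1_{U\cap Y}$. By Cauchy–Schwarz,

$$|v(s,a)|\le p\,\|v\|_\infty\sqrt{|A|\varphi(s)}\qquad\text{for }v\in\mathcal V_0,\ s\in U.\tag{8}$$

For a probe with continuation $\bar\pi$, let $\bar y(s')$ be the mean of $y$ given the type of $s'$. Void probes form a separate type. Write $\varphi_i=\varphi(s_i')$.

We work on the event that each of the following empirical means is within $\xi/p$ of its expectation, given the history before its batch:

- the coordinates of $y\,g(s',a')$, in every call to Plan;
- the novelty and the entries of $\kappa|A|^{-1}\sum_a\tilde\psi\tilde\psi^\top$, for every candidate;
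- $\mathbf 1_U(s')$, $\mathbf 1_Y(s')\|\Pi\bar y(s')\|$ and the coordinates of $y\varphi(s')$, in every forecasting batch.

We also require that, in every forecasting batch,

$$\frac1n\sum_{i\in\mathcal I}\varphi_i\langle\Pi u_i,\ y_i-\bar y(s_i')\rangle\le\xi.\tag{9}$$

For (9), condition on the types of all endpoints. This fixes $\mathcal I$, $z_i$ and $\varphi_i$. The $y_i$ remain independent, and $u_i$ depends only on earlier ones, so the terms are martingale differences.

All terms above are bounded by $2$. By Hoeffding–Azuma, each requirement fails with probability at most $2\exp(-n\xi^2/(8p^2))$. By Lemma 6 below, the number of requirements is polynomial in $N,n,K$. So the event has probability at least $1-\delta$ when $c_0$ is large.

#### 9.2.2. Main Results

**Lemma 6.** *On every run, the cover has fewer than $N$ members.*

*Proof.* Each matrix $\hat G$ added to $\Sigma$ satisfies $\mathrm{tr}(\Sigma^{-1}\hat G)\ge\Delta/|A|$. So $\log\det\Sigma$ grows by at least $\log(1+\Delta/|A|)\ge\Delta/(2|A|)$. After $N$ additions, we would have $L/(2|A|)\le p\log(1+NB^2/\lambda)=L/(3|A|)$, a contradiction. ∎

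**Lemma 7.** *Let $g$ be admissible with $|g|\le1$, and let $\pi$ be visible. Write $D^\pi g=\tilde w^\top\tilde\psi$ with $\tilde w\in\Sigma^{1/2}\Theta$. For probes with continuation $\pi$,*

$$\big\|HN\,\mathbb E[y\,g(s',a')]-\tilde w\big\|\le N^2\xi .$$

*Proof.* Put $w=\Sigma^{-1/2}\tilde w$ and $G_j=\mathbb E_{s\sim\rho_j,\,a\sim\bar\pi}[\kappa_j\psi\psi^\top]$. We have $H\,\mathbb E[g(s',a')\mid s,a]=Q_g^\pi(s,a)$, and $\psi$ is centered. Hence

$$HN\,\mathbb E[yg]=\Sigma^{-1/2}\sum_jG_jw.$$

Since $\Sigma$ only increases, the good event gives $-\xi\Sigma\preceq\hat G_j-G_j\preceq\xi\Sigma$. As $\Sigma=\lambda I+\sum_j\hat G_j$, the error is at most $N\xi\|\tilde w\|+\sqrt\lambda\|w\|$.

From $|D^\pi g|\le2H$ we get $\sqrt\lambda\|w\|\le2H\xi$ and $w^\top G_jw\le4H^2$. Thus $\|\tilde w\|^2\le4H^2N+N\xi\|\tilde w\|^2$, and $\|\tilde w\|\le3H\sqrt N$. The error is at most $5HN^{3/2}\xi\le N^2\xi$. ∎

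**Lemma 8.** *Let $g,g^*$ take values in $[0,1]$, with $g^*$ admissible and $\|g-g^*\|_\infty\le\eta$. Then $\hat\pi=\mathrm{Plan}(g)$ satisfies*

$$J_g(\hat\pi)\ge J_g(\pi)-N^3\xi-N^2\eta\qquad\text{for every gated }\pi.$$

*Proof.* All iterates are visible. By Lemma 7 and the good event, each $\hat w$ is within $e=2N^2\xi+HN\eta$ of the true coefficient vector for $g^*$. At known states, each update is therefore greedy for $g^*$ up to $2e$.

Let $T$ be the Bellman optimality operator for $g^*$ over gated policies. Consecutive iterates $\pi,\pi'$ satisfy $T_{\pi'}V^\pi\ge TV^\pi-2e\ge V^\pi-2e$. This gives $V^{\pi'}\ge V^\pi-2He$. Applying $T_{\pi'}$ gives $V^{\pi'}\ge TV^\pi-2He$.

By contraction, the final gap for $g^*$ is at most $H\xi+2H^2e$. Passing to $g$ adds $2H\eta$. The claim follows from $N\ge5H^3$. ∎

The next lemma says that the forecasts have the right weighted mean and lie close to $\Sigma^{1/2}\Theta$, although the algorithm knows neither $\varphi$ nor $\Theta$.

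**Lemma 9.** *The forecasts can be computed in polynomial time, and*

$$\Big\|\frac1n\sum_{i\in\mathcal I}\varphi_i(y_i-u_i)\Big\|\le\xi,\qquad\frac1n\sum_{i\in\mathcal I}\varphi_i\|\Pi u_i\|\le N\sqrt\xi .$$

*Proof.* Condition (4) asks for an approximate stationary point of $c_i^\top u+\frac12u^\top M_iu$ on the unit ball. Here $\|c_i\|,\|M_i\|\le2n$. Start at $u=0$. While (4) fails, move a fraction $1/(8n^2)$ of the way toward the maximizing $y$. Each move gains at least $1/(16n^3)$, and the objective is at most $3n$. So $48n^4$ moves suffice.

Put $\Phi_i=\big(y_i-u_i,\ \mathrm{sym}((y_i-u_i)u_i^\top)\big)$, so that $\|\Phi_i\|^2\le8$. Expanding the square and using (4),

$$\Big\|\sum_iz_i\otimes\Phi_i\Big\|^2\le8\sum_i\|z_i\|^2+2\sum_i\langle c_i+M_iu_i,\ y_i-u_i\rangle\le8p^2+2.$$

The vector $(\varphi_i)$ lies in the quadratic subspace of Section 6.3. Hence $\varphi_i=\langle\alpha,z_i\rangle$ for some $\|\alpha\|\le\sqrt n$, and

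$$\Big\|\frac1n\sum_i\varphi_i\Phi_i\Big\|\le\frac{4p}{\sqrt n}\le\frac\xi{\sqrt p}.$$

The first component gives the first claim. Pair the second component with $\Pi$, whose Frobenius norm is at most $\sqrt p$. With (9) and the good event, this yields

$$\frac1n\sum_i\varphi_i\|\Pi u_i\|^2\le\frac1n\sum_i\varphi_i\langle\Pi u_i,y_i\rangle+\xi\le\mathbb E\big[\mathbf 1_Y(s')\|\Pi\bar y(s')\|\big]+3\xi .$$

For each coordinate $l$, the function $g_l=\mathbf 1_Y\,\mathrm{sign}(\Pi\bar y)_l$ is admissible. Lemma 7 gives

$$\mathbb E\big[\mathbf 1_Y|(\Pi\bar y)_l|\big]=\big(\Pi\,\mathbb E[y\,g_l(s')]\big)_l\le N\xi .$$

Summing over $l$, we obtain $\frac1n\sum_i\varphi_i\|\Pi u_i\|^2\le(pN+3)\xi\le N^2\xi$. Cauchy–Schwarz gives the second claim. ∎

**Lemma 10.** *Once the cover is frozen, every gated policy $\pi$ satisfies*

$$\mathbb E_{d^\pi}\varphi\le10HL^{3/2}/\sqrt N.$$

*Proof.* In the last round, all candidates have true novelty at most $2\Delta$. Hence $\mathbb E_{d^{\bar\pi}}\varphi\le2\Delta$. The endpoint of a probe from $\rho_j$ has law $\rho_j^+$, so also $|\mathcal I|/n\le3\Delta$.

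Write $\bar D\varphi=\tilde w^\top\tilde\psi$ as in Lemma 7, and let $\chi=\mathbb E_{s\sim d^\pi,\,a\sim\pi}\tilde\psi(s,a)$. Unknown states contribute nothing to $\chi$, because $\pi$ is uniform there. So $\|\chi\|\le1$. By (1),

$$\mathbb E_{d^\pi}\varphi\le2\Delta+\tilde w^\top\chi.$$

By Lemmas 7 and 9 and the good event, $\tilde w$ is within $3N^2\xi$ of $\frac{HN}n\sum_i\varphi_iu_i$.

The reward $g_{u_i-\Pi u_i}$ is visible and vanishes outside $Y$, so it is admissible. It differs from $g_{u_i}$ by at most $\|\Pi u_i\|$. Moreover, $g_{u_i}\le\min(1,\ell)$, so $\mathbb E_{d^{\pi_i}}g_{u_i}\le\sqrt{2\Delta}$. Lemma 8 now gives

$$u_i^\top\chi\le\mathbb E_{d^\pi}g_{u_i}\le\sqrt{2\Delta}+N^3\xi+N^2\|\Pi u_i\|.$$

Sum with weights $\varphi_i$ and apply Lemma 9:

$$\mathbb E_{d^\pi}\varphi\le2\Delta+3N^2\xi+HN\big(3\Delta\sqrt{2\Delta}+N^3\xi+N^3\sqrt\xi\big).$$

Substituting $\Delta=L/N$ and $\xi=N^{-12}$ proves the lemma. ∎

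**Proof of Theorem 2.** A query $g$ is admissible and takes values in $[0,1]$. As in Corollary 1, it has a deterministic visible optimal policy $\pi^*$. Let $\pi$ be the gated policy that agrees with $\pi^*$ on known states. By (1), (8), Jensen's inequality and Lemma 10,

$$J_g(\pi^*)-J_g(\pi)=H\,\mathbb E_{s\sim d^\pi}\big[\mathbf 1_U(s)\,D^{\pi^*}g(s,\pi^*(s))\big]\le H^2p\sqrt{|A|\,\mathbb E_{d^\pi}\varphi}\le\epsilon/2,$$

where the last step is the choice of $N$. By Lemma 8 with $\eta=0$, Plan loses at most a further $N^3\xi\le\epsilon/2$.

There are at most $N$ rounds, each with at most $n$ calls to Plan and $n+N$ candidates. Every episode consists of at most $N+2$ geometric segments. Since $N$ and $n$ are polynomial in the stated parameters, so are the expected number of transitions and the expected running time. ∎
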